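# Matroid approximation of matching complexes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the maximum matching problem on $n$ vertices can be approximated by weighted matroid intersection, in two models that allow arbitrary matroids and auxiliary elements. In the first model, the elements receive fixed nonnegative linear combinations of the edge weights, and one heaviest common independent set is computed. The bipartite double cover has ratio $3/2$ with fewer than $n^2$ elements. We prove that ratio $3/2-\varepsilon$ requires $n^{\Omega(n)}$ elements for every fixed $\varepsilon>0$. If one optimizes over the intersection of $k$ matroid polytopes of polynomial dimension instead, this ratio requires $k=\Omega(\sqrt n)$. In the second model, heaviest common bases may be computed in an arbitrarily nested way, but fractional and negative coefficients are forbidden. Here ratio $2$ is attained in polynomial size, and ratio $2-\varepsilon$ requires size $2^{\Omega(n)}$. All lower bounds hold even for unweighted graphs.

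**Keywords:** Approximation ratio, Dynamic programming, Extended formulation, Independence system, Matching complex, Matroid intersection

## 1 Introduction

An independence system is a nonempty family of finite sets closed under taking subsets. Two classical systems over which a linear function can be maximized efficiently are the matchings of a graph [4] and the common independent sets of two matroids [5]. The first is called the matching complex. For a bipartite graph it is an instance of the second. This paper asks how closely matroid intersection can approximate the matching complex of a general graph.

Exact representations on the original ground set are well understood. Fekete, Firla & Spille [7] characterized the matching complexes that are intersections of two matroids; the underlying graphs are almost bipartite. Kashiwabara, Okamoto & Uno [14] extended the theory to all clique complexes and showed that partition matroids always suffice. Together with the work of Esperet, Gimbel & King [6], their theorem shows that the complete graph $K_n$ needs $\Theta(\log\log n)$ matroids.

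An algorithm has more freedom, because it may add elements and accept an error. Two constructions are familiar. The bipartite double cover computes the fractional matching number, which is within a factor $3/2$ of the optimum. The best of a few bipartite subgraphs contains a matching within a factor $2$, which is also the guarantee of the greedy algorithm [15]. Both constructions use only partition matroids. We show that arbitrary matroids do not improve either ratio, in the following sense.

Our main theorem concerns fixed matroids on an $m$-element set whose weights are nonnegative linear combinations of the edge weights. We prove that optimizing over the intersection of $k$ matroid polytopes has ratio at least
$$\frac32-16k\sqrt{\frac{1+\log_n m}{n}}$$
for large even $n$ (Theorem 3.1). With two matroids, any constant improvement on $3/2$ thus needs $n^{\Omega(n)}$ elements. Up to the constant in the exponent, this is the cost of listing all matchings.

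We then consider programs that compute heaviest common bases of pairs of matroids, using edge weights or earlier results as element weights. They may add and take maxima, but may not subtract or scale by fractions. Suppose that such a program has subexponential size and generates only matchings. We show that it generates at most $2^{o(n)}$ times as many perfect matchings as $K_{n/2,n/2}$ has (Theorem 4.1). It follows that $2$ is the threshold ratio in this model (Theorem 5.1).

Earlier lower bounds concern other models. Rothvoß [18] proved that exact linear programs for matching have exponential size, and Braun & Pokutta [2] and Sinha [20] treated ratios close to one. These results do not apply here, since a single matroid polytope can have exponential extension complexity [17]. Moreover, linear programs reach every fixed ratio $1+\varepsilon$ in polynomial size, so Theorem 3.1 has no analogue for them. Fiorini & Pashkovich [9] proved exponential bounds for exact formulations by uncapacitated flows, and proposed studying the expressive power of tools such as polymatroid intersection. For programs with only sums and maxima, see Jerrum & Snir [12] and, for approximation, Jukna & Seiwert [13]. In these flow and circuit models even bipartite matching is hard, whereas in ours it is a single step.

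Section 2 collects the facts that we use. Section 3 proves the main theorem. Section 4 treats the counting problem for programs, and Section 5 derives their approximation threshold. Section 6 states what remains open.

## 2 Preliminaries

### 2.1 Graphs and matchings

Throughout, $n=2r$ is even and $K_n=(V,E)$. We identify a graph on $V$ with its edge set and with its characteristic vector. Its matching number is $\nu(G)$. For a nonnegative vector $x$, we write $|x|$ for the sum of its coordinates and $x(S)$ for their sum over $S$. The vector $x[S]$ agrees with $x$ on $S$ and is zero elsewhere.

The number of perfect matchings of $K_{2r}$ is $N_r=(2r)!/(2^rr!)$. A uniformly random one contains a given matching of $j$ edges with probability
$$\frac{N_{r-j}}{N_r}\le\frac{1}{r(r-1)\cdots(r-j+1)}\le\left(\frac3r\right)^j. \tag{1}$$

A function $h$ of the edge weights *has ratio* $\rho$ if
$$h(G)\le\nu(G)\le\rho\,h(G)\quad\text{for every graph }G\text{ on }V.$$
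Our lower bounds use only this condition. Our constructions satisfy its analogue for all nonnegative weights.

### 2.2 Matroids and their polytopes

See Schrijver [19, Chapters 39–44] for background. Let $B$ be a common base of two matroids on $Z$. Its *exchange digraph* $D(B)$ has vertex set $Z$. For $u\in B$ and $v\notin B$, it has the arc $(u,v)$ if $B-u+v$ is a base of the first matroid, and the arc $(v,u)$ if it is a base of the second.

**Lemma 2.1** (see [3, 10, 19]). *Let two matroids on $Z$ have a common base, and let $\omega\in\mathbb R^Z$.*

1. *The common bases of maximum weight are the common bases of two matroids on $Z$.*
2. *If $B$ is a common base of minimum weight, then $\omega(\Gamma\setminus B)\ge\omega(\Gamma\cap B)$ for every directed cycle $\Gamma$ of $D(B)$.*
3. *For common bases $B,B'$, the set $B\triangle B'$ can be partitioned into vertex sets of directed cycles of $D(B)$.*

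Part (1) follows from Frank's weight splitting theorem, because the heaviest bases of a matroid are the bases of a matroid. Part (2) is the usual optimality criterion [19, Theorem 41.5]. Part (3) is Brualdi's bijective exchange theorem applied to both matroids.

Now consider one matroid on $Z$, with rank function $\mathrm{rk}$. Its *polytope* $P$ is the convex hull of its independent sets. For $y\in\mathbb R_+^Z$, all maximal vectors of $P$ below $y$ have the same coordinate sum [5], namely
$$R(y)=\min_{S\subseteq Z}\bigl(\mathrm{rk}(S)+y(Z\setminus S)\bigr). \tag{2}$$
The function $R$ is concave and nondecreasing. We have $R(y)\le|y|$, with equality for $y\in P$. Borrowing notation from information theory, put
$$R(y\mid b)=R(y+b)-R(b),$$
$$I(y;y'\mid b)=R(y\mid b)+R(y'\mid b)-R(y+y'\mid b).$$
We omit $b$ when it is zero.

**Lemma 2.2.** *The quantity $R(y\mid b)$ is nonincreasing in $b$. Hence $I(y;y'\mid b)$ is nonnegative and is nondecreasing in $y$ and in $y'$.*

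*Proof.* Let $b\le b'$, and let $S,S'$ attain (2) for $y+b$ and $b'$, respectively. Use $S\cup S'$ in (2) for $y+b'$, and $S\cap S'$ for $b$. Submodularity of the rank and a coordinatewise comparison give
$$R(y+b')+R(b)\le R(y+b)+R(b').$$
The second assertion follows from $I(y;y'\mid b)=R(y\mid b)-R(y\mid y'+b)$ and symmetry. □

## 3 Matroid formulations and the main theorem

A *$k$-matroid formulation* of *size* $m$ consists of $k$ matroids on an $m$-element set $Z$, with polytopes $P_1,\dots,P_k$, and a vector $a_z\in\mathbb R_+^E$ for each $z\in Z$. It computes
$$h(c)=\max\Bigl\{\sum_{z\in Z}x(z)\,(a_z\cdot c)\ \Bigm|\ x\in P_1\cap\dots\cap P_k\Bigr\}.$$
For $k\le2$, this is the maximum weight of a common independent set [5]. For larger $k$, it is the value of the linear relaxation. The matroids and vectors may depend arbitrarily on $n$, but not on $c$.

**Theorem 3.1.** *For all sufficiently large even $n$, every $k$-matroid formulation of size $m$ and ratio $\rho$ satisfies*
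$$\rho\ \ge\ \frac32-16k\sqrt{\frac{1+\log_n m}{n}}.$$

Three examples show what the theorem has to allow.

* Let $Z$ consist of the arcs $(u,v)$ with $u\ne v$. One partition matroid requires distinct tails, and another requires distinct heads. For a feasible $x$, the edge vector $\frac12(x(u,v)+x(v,u))$ satisfies the degree inequalities, and every matching arises in this way. Two thirds of this vector satisfy Edmonds' odd-set inequalities [4]. Taking $a_{(u,v)}$ to be one third of the edge $uv$ gives ratio $3/2$.
* Identify $V$ with $\mathbb Z_n$. For each $i$, the triangles $\{u,v,w\}$ with $u+v+w=i$ are edge-disjoint. Add a matroid that permits at most two of the six arcs of each such triangle. All triangle inequalities now hold, so $n+2$ matroids give ratio $5/4$ after rescaling.
* A rank-one matroid with one element for each matching gives ratio $1$ and size $n^{O(n)}$.

The idea of the proof is to extract a feasible vector $x_e$ for every edge $e$, and to show that half the sum of these vectors over a typical triangle is almost feasible. Any dependence between two edges at a vertex is mostly explained by a small sample of edges at that vertex. The third edge of the triangle is almost independent of this sample. Sampling to remove dependence is familiar from correlation rounding [16], and inequality (3) below is a matroid counterpart of the triangle case of Finner's inequality [8].

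**Lemma 3.2.** *Let $P$ be a matroid polytope, let $x_e\in P$ for $e\in E$, and put $\lambda=\mathbb E_e|x_e|$, where $e$ is a uniformly random edge. Suppose that $\eta>0$ and*
$$\mathbb E_e\,I(x_e;b)\le\eta|b|\quad\text{for every }b\in\mathbb R_+^Z.$$
*For a uniformly random triangle $T$, put $y_T=\frac12\sum_{e\in T}x_e$. Then*
$$\mathbb E_T\bigl(|y_T|-R(y_T)\bigr)\le2\lambda\sqrt\eta.$$

*Proof.* We first show that, for a triangle $T$ on $v,u,u'$ and any $b\ge0$,
$$2\bigl(|y_T|-R(y_T)\bigr)\le I(x_{vu};x_{vu'}\mid b)+I(x_{uu'};b). \tag{3}$$
Fix $S\subseteq Z$. Put $\alpha=x_{vu}[S]$, $\beta=x_{vu'}[S]$, $\gamma=x_{uu'}[S]$ and $\sigma=\alpha+\beta+\gamma$. The first three vectors lie in $P$. By Lemma 2.2,
$$\begin{aligned}
|\alpha|+|\beta|&=I(\alpha;b)+I(\beta;b)+R(\alpha+\beta\mid b)+I(\alpha;\beta\mid b)\\
&\le2I(\sigma;b)+R(\sigma\mid b)+I(x_{vu};x_{vu'}\mid b),\\
|\gamma|&=R(\gamma\mid b)+I(\gamma;b)\le R(\sigma\mid b)+I(x_{uu'};b).
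\end{aligned}$$
Add these inequalities and use $I(\sigma;b)+R(\sigma\mid b)=R(\sigma)\le\mathrm{rk}(S)$. This bounds $2(y_T(S)-\mathrm{rk}(S))$ by the right side of (3). Maximizing over $S$ proves (3), by (2).

Now choose $v$ uniformly, and choose $u,u',w_1,w_2,\dots$ independently and uniformly in $V-v$. Put
$$b_j=\sum_{i\le j}x_{vw_i},\qquad d_j=\mathbb E\,R(x_{vu}\mid b_j).$$
Then $d_0=\lambda$, $d_j\ge0$, and $\mathbb E\,I(x_{vu};x_{vu'}\mid b_j)=d_j-d_{j+1}$. Thus some $j<\lceil\eta^{-1/2}\rceil$ satisfies $d_j-d_{j+1}\le\lambda\sqrt\eta$.

Condition on $u\ne u'$, an event of probability at least $1/2$, and apply (3) with $b=b_j$. The first term on the right has expectation at most $2\lambda\sqrt\eta$. Given $v$ and the $w_i$, the edge $uu'$ is uniform among the edges avoiding $v$, which form at least half of $E$. So the second term has expectation at most $2\eta\,\mathbb E|b_j|=2\eta j\lambda\le2\lambda\sqrt\eta$. □

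Now fix a formulation as in Theorem 3.1. Put $t=\lceil3\log_n m\rceil+12$, and let $G_z^\tau=\{e\mid a_z(e)>\tau\}$ for $\tau\ge0$. Call a perfect matching $M$ *typical* if
$$|G_z^\tau\cap M|\le\max\{t,\ |G_z^\tau|/\sqrt n\}\quad\text{for all }z\text{ and }\tau.$$

**Lemma 3.3.** *For large $n$, a uniformly random perfect matching is typical with probability at least $1-n^{-2}$.*

*Proof.* There are at most $mn^2$ distinct nonempty graphs $G_z^\tau$. Let $G$ be one of them, and let $j$ be the least integer exceeding $\max\{t,|G|/\sqrt n\}$. By (1), the probability that $|G\cap M|\ge j$ is at most
$$\binom{|G|}{j}\left(\frac3r\right)^j\le\left(\frac{18}{\sqrt n}\right)^j\le n^{-t/3}\le\frac1{mn^4}.$$
A union bound finishes the proof. □

The next lemma supplies the vectors for Lemma 3.2.

**Lemma 3.4.** *For large $n$, there are vectors $x_e\in P_1\cap\dots\cap P_k$, $e\in E$, with the following properties.*

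1. *The number $\Lambda=\mathbb E_e\sum_z a_z(e)x_e(z)$ is at least $1/\rho-2/\sqrt n$.*
2. *In each of the matroids, $\mathbb E_e\,I(x_e;b)\le(t/r)|b|$ for all $b\ge0$.*

*Proof.* For each perfect matching $M$, choose $x_M$ attaining $h(M)$. For $z\in Z$, let $\tau_{M,z}$ be the least $\tau\ge0$ with $|G_z^\tau\cap M|\le t$. For $e\in M$, put
$$S_{M,e}=\{z\mid a_z(e)>\tau_{M,z}\}.$$
For fixed $M$, each $z$ lies in at most $t$ of these sets. Define $x_e$ as the average of $x_M[S_{M,e}]$ over the perfect matchings containing $e$. It lies in every $P_i$. Note that a uniform edge of a uniform perfect matching is uniform in $E$.

(1) If $M$ is typical, then for every $z$,
$$\sum_{e\in M:\ z\notin S_{M,e}}a_z(e)\le\int_0^{\tau_{M,z}}|G_z^\tau\cap M|\,d\tau\le\frac{|a_z|}{\sqrt n}.$$
Also $\sum_zx_M(z)|a_z|\le h(K_n)\le r$ and $h(M)\ge r/\rho$. Therefore
$$\sum_{e\in M}\ \sum_{z\in S_{M,e}}a_z(e)x_M(z)\ge\frac r\rho-\frac r{\sqrt n}.$$
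The left side is nonnegative for every $M$. Averaging and using Lemma 3.3 gives (1).

(2) Fix a matroid, $b$ and $M$, and identify $Z$ with $\{1,\dots,m\}$. Put
$$d(z)=x_M(z)-R\bigl(x_M[\{z\}]\bigm| b+x_M[\{1,\dots,z-1\}]\bigr)\ \ge0.$$
Telescoping gives $d(Z)=I(x_M;b)\le R(b)\le|b|$. Telescoping over a subset $S$ and using Lemma 2.2 gives $I(x_M[S];b)\le d(S)$. Hence
$$\sum_{e\in M}I(x_M[S_{M,e}];b)\le t|b|.$$
On the matroid polytope, $I(x;b)=|x|+R(b)-R(x+b)$ is convex in $x$. Averaging over $M$ now gives (2). □

We are ready to combine the lemmas.

*Proof of Theorem 3.1.* Take the vectors of Lemma 3.4, and put $x_e^\tau=x_e[\{z\mid a_z(e)>\tau\}]$. For each $\tau$ and each matroid, these vectors satisfy the hypothesis of Lemma 3.2 with $\eta=t/r$, by Lemma 2.2. Moreover, $\int_0^\infty\mathbb E_e|x_e^\tau|\,d\tau=\Lambda$.

Fix a triangle $T$, and put $y_T^\tau=\frac12\sum_{e\in T}x_e^\tau$. Give each pair $(z,e)\in Z\times T$ capacity $x_e(z)/2$ and value $a_z(e)$ per unit. An assignment of amounts to the pairs induces a vector on $Z$ by summing over $e$.

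For the $i$-th matroid, process the pairs in order of decreasing value. Assign to each pair as much as its capacity allows while keeping the induced vector in $P_i$. Once the pairs of value greater than $\tau$ have been processed, the induced vector is a maximal vector of $P_i$ below $y_T^\tau$. Its coordinate sum is therefore $R_i(y_T^\tau)$, where $R_i$ is the function (2) for this matroid. Compared with filling all capacities, the value lost is
$$\int_0^\infty\bigl(|y_T^\tau|-R_i(y_T^\tau)\bigr)\,d\tau.$$

Take the coordinatewise minimum of the $k$ assignments. It loses at most the sum of the $k$ losses, and its induced vector lies in every $P_i$. Since $a_z(T)\ge a_z(e)$ for $e\in T$, its value is at most $h(T)\le1$. Averaging over $T$ and applying Lemma 3.2, we obtain
$$1\ge\rho_0\Lambda,\qquad\text{where }\rho_0=\frac32-2k\sqrt{t/r}.$$

If $\rho<\rho_0$, then $1\le\rho<\rho_0\le3/2$, and Lemma 3.4(1) gives $1/\rho-1/\rho_0\le2/\sqrt n$. So in every case $\rho\ge\rho_0-5/\sqrt n$. The theorem follows from $t\le13(1+\log_nm)$. □

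We record two consequences. Let $P_{\mathrm{match}}$ be the matching polytope of $K_n$.

**Corollary 3.5.** *Fix $0<\varepsilon\le1/2$, and let $n$ be large and even.*

1. *Let $Q$ be a linear image of the common independent set polytope of two matroids on $m$ elements. If $P_{\mathrm{match}}\subseteq Q\subseteq(3/2-\varepsilon)P_{\mathrm{match}}$, then $m\ge n^{\varepsilon^2n/1024-1}$.*
2. *A $k$-matroid formulation of polynomial size and ratio $3/2-\varepsilon$ has $k=\Omega(\sqrt n)$.*

*Proof.* For (1), delete the elements that are loops in either matroid. Each remaining singleton is a common independent set, so its image is nonnegative. Dividing these images by $3/2-\varepsilon$ gives a two-matroid formulation of that ratio. Both parts now follow from Theorem 3.1. □

## 4 An extremal problem for matroid programs

Common bases can force choices that common independent sets cannot. We now allow them, together with repeated calls.

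A *matroid program* is a finite sequence of gates, each of which *generates* a set $Y_g\subseteq\mathbb Z_+^E$. An *input gate* generates a single vector, which is zero or one edge. Every other gate $g$ has a set $Z_g$ of *wires* and two matroids on $Z_g$ with a common base. Each wire $z$ is attached to an earlier gate, whose set we denote by $Y_z$. We put
$$Y_g=\Bigl\{\sum_{z\in B}y_z\ \Bigm|\ B\text{ is a common base and }y_z\in Y_z\text{ for }z\in B\Bigr\}.$$
The gate computes $h_g(c)=\max_{y\in Y_g}c\cdot y$. Equivalently, it computes the maximum weight of a common base, where each wire is weighted by the value of its earlier gate. The last gate is the output. The *size* is the number of gates plus the number of wires.

Free matroids give sums, and uniform matroids of rank one give maxima. Common independent sets are available too. Add $|Z_g|$ wires attached to zero, and take as bases the $|Z_g|$-sets whose old part is independent.

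In particular, a program of size $O(r^2)$ generates the $r!\ge2^{-r}N_r$ perfect matchings of $K_{r,r}$. The next theorem says that the base $1/2$ cannot be improved in subexponential size.

**Theorem 4.1.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for large $r$. If a matroid program of size at most $2^{\delta r}$ generates only matchings of $K_{2r}$, then it generates fewer than $(1/2+\varepsilon)^rN_r$ perfect matchings.*

The proof compares two counts. In a family above this density, many pairs of matchings form a long alternating cycle. On the other hand, shortest paths in an exchange digraph constrain these cycles so strongly that few of them can occur.

We begin with three operations on programs.

**Lemma 4.2.** *Let a program of size $s$ generate a family $Y$ of matchings.*

1. *For $w\in\mathbb R^E$, the members of $Y$ of maximum $w$-weight can be generated in size $s$.*
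2. *For $E'\subseteq E$, the family $\{M\cap E'\mid M\in Y\}$ can be generated in size $s$.*
3. *The family of all subsets of members of $Y$ can be generated in size at most $5s$.*

*Proof.* For (1), proceed through the gates in order. Give each wire $z$ the weight $\max_{y\in Y_z}w\cdot y$, and apply Lemma 2.1(1). For (2), replace the inputs outside $E'$ by zero. For (3), replace each input by a maximum gate on that input and zero. □

For the rest of this section, $r$ is large and $\ell$ is the largest odd integer not exceeding $r/2$. Let $\mathrm{Cat}_\ell=\binom{2\ell}{\ell}/(\ell+1)$. Then $2^{r-o(r)}\le\mathrm{Cat}_\ell\le2^r$. The following lemma uses the large dimension of certain representations, in the manner of Gowers [11].

**Lemma 4.3.** *Let $\mathcal A$ be a family of at least $2N_r/\mathrm{Cat}_\ell$ perfect matchings. For at least a $2^{-O(r/\log r)}$ fraction of the pairs $(M,M')\in\mathcal A^2$, the graph $M\cup M'$ contains a cycle of length $2\ell$.*

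*Proof.* For a permutation $\sigma$ of $r$ points, let $\kappa(\sigma)$ count the points on its $\ell$-cycles. The Frobenius characteristic of $\kappa$ is the product $p_\ell s_{(r-\ell)}$ of a power sum and a Schur function. Since $\ell\le r/2$, the Murnaghan–Nakayama rule [21, Section 7.17] gives
$$\kappa=1+\sum_{j=1}^{\ell}(-1)^{\ell-j}\chi_{(r-\ell,\,j,\,1^{\ell-j})}.$$

Each shape in the sum has at least $\mathrm{Cat}_\ell$ standard tableaux. Indeed, fix a standard order of the $\ell$ cells below the first row. The $i$-th of them lies in one of the first $i$ columns. So we may interleave them with the first $\ell$ cells of the first row according to any ballot sequence, and then finish the first row. Thus each character in the sum has degree at least $\mathrm{Cat}_\ell$.

For a set $A$ of permutations and an irreducible character $\chi$, put $W_\chi=\sum_{\sigma,\tau\in A}\chi(\sigma^{-1}\tau)$. This is the squared Frobenius norm of a sum of unitary representation matrices, so it is nonnegative. The regular character gives $\sum_\chi\chi(1)W_\chi=r!\,|A|$. Consequently,
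$$\sum_{\sigma,\tau\in A}\kappa(\sigma^{-1}\tau)\ge|A|^2-\frac{r!\,|A|}{\mathrm{Cat}_\ell}. \tag{4}$$

For each $r$-set $L\subseteq V$, regard the members of $\mathcal A$ that match $L$ to its complement as permutations, and apply (4). Each matching occurs for $2^r$ sets $L$. A pair $(M,M')$ occurs for $2^c$ sets, where $c$ is the number of components of $M\cup M'$. Let $\kappa(M,M')$ be $\ell$ times the number of its $2\ell$-cycles. Summing (4) and using the Cauchy–Schwarz inequality gives
$$\sum_{M,M'\in\mathcal A}2^c\kappa(M,M')\ge\frac{4^r}{\binom{2r}r}\left(|\mathcal A|^2-\frac{N_r|\mathcal A|}{\mathrm{Cat}_\ell}\right)\ge\frac{|\mathcal A|^2}2. \tag{5}$$

It remains to remove the factor $2^c$. For fixed $M$, the sum of $x^c$ over all perfect matchings $M'$ equals $x(x+2)\cdots(x+2r-2)$. This follows by induction on $r$, by choosing the $M'$-partner of one vertex. Take $x=2r$. As $|\mathcal A|\ge r!/2^r\ge(r/6)^r$, the average of $(2r)^c$ over $\mathcal A^2$ is at most $24^r$.

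Put $c_0=5r/\log_2r$. If $c>c_0$, then $2^c\le(2r)^c\,32^{-r}$. Since $\kappa\le r$, such pairs contribute at most $r(3/4)^r|\mathcal A|^2\le|\mathcal A|^2/4$ to (5). Hence at least a $2^{-c_0}/(4r)$ fraction of the pairs have $\kappa>0$. □

Next we describe the constraint on cycles. Fix an integer $K\ge2$ and a perfect matching $M$. A *test* is a pair $(S,w)$, where $S$ is the vertex set of a subset of $M$ and $w\in V\setminus S$.

Let $C$ be an $M$-alternating cycle of length $2\ell$, and let $f,f'$ be distinct edges of $C\setminus M$. Deleting them leaves two paths. Let $S$ be the vertex set of either path, and let $w$ be the end of $f$ outside $S$. We call $(S,w)$ a *test for $(f,f')$*.

Let $\varphi$ be a function from tests to $\mathbb R^K$. We say that $C$ *obeys* $\varphi$ if there is a coloring $\alpha:C\setminus M\to\mathbb R^K$, using each color at most $2\ell/K$ times, such that
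$$\varphi(S,w)=\alpha(f')-\alpha(f)\quad\text{whenever }(S,w)\text{ is a test for }(f,f').$$

**Lemma 4.4.** *For every $\varphi$, at most a $16\ell\,2^{-(1-2/K)\ell}$ fraction of the $M$-alternating cycles of length $2\ell$ obey $\varphi$.*

*Proof.* Write the edges of $C\setminus M$ in cyclic order as $f_i$, $i\in\mathbb Z_\ell$. If $C$ obeys $\varphi$, at most $\ell^2/K$ unordered pairs of these edges have equal colors. Because $\ell$ is odd, every pair of distinct indices has the form $\{i-j,i+j\}$ for a unique center $i$. So some center has at most $\ell/K$ such pairs of equal color. At the cost of a factor $\ell$, it suffices to bound the probability that a uniformly random indexed cycle obeys $\varphi$ with $0$ as such a center.

Expose the cycle outwards from $f_0$. Let $S_j$ be the vertex set of the path between $f_{-j}$ and $f_j$ that contains $f_0$. In step $j$, where $1\le j\le(\ell-3)/2$, this path is known, and we expose the outer ends $w$ of $f_j$ and $w'$ of $f_{-j}$. They are uniform among the ordered pairs outside $S_j$ that lie on different edges of $M$.

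Deleting $f_0$ splits the known path into parts $S^+$ and $S^-$, leading to $f_j$ and $f_{-j}$, respectively. Let $v^\pm\in S^\pm$ be the ends of $f_0$. The vector
$$\Delta_j=\varphi(S^-,v^+)-\varphi(S^+,v^-)$$
is known before step $j$. If the cycle obeys $\varphi$, then $\Delta_j=\alpha(f_{-j})-\alpha(f_j)$, and hence
$$\varphi(S_j,w)=\Delta_j,\qquad\varphi(S_j,w')=-\Delta_j. \tag{6}$$

When $\Delta_j\ne0$, condition (6) confines $w$ and $w'$ to disjoint sets. There are $p\ge2\ell+2$ vertices outside $S_j$. So the conditional probability of (6) is at most
$$\frac{p^2/4}{p(p-2)}\le\frac14\left(1+\frac1\ell\right).$$
The event under consideration requires at least $q=(\ell-3)/2-\ell/K$ steps with $\Delta_j\ne0$, all satisfying (6). Its probability is at most $4^{-q}(1+1/\ell)^q\le16\cdot2^{-(1-2/K)\ell}$. □

The restriction to two matroids per gate is essential in the next lemma. We say that a perfect matching *splits at* a gate $g$ if it contains $\sum_{z\in B}y_z$ for some common base $B$ of $g$ and some $y_z\in Y_z$ with $|y_z|\le\ell/K$.

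**Lemma 4.5.** *Suppose that all members of $Y_g$ are perfect matchings of one vertex set $X$, where $|X|>2(r-\ell)$. Let $M$ split at $g$. Then there is a set $\Phi$ of at most $|Z_g|^{K+1}$ functions with the following property. If $M'$ splits at $g$, then every cycle of length $2\ell$ in $M\cup M'$ obeys a member of $\Phi$.*

*Proof.* Let $B$ and $y=\sum_{z\in B}y_z$ witness that $M$ splits. For a test $(S,w)$, define a linear function $\psi$ on $\mathbb R^E$. Its coefficient is $-1$ on the edges between $S$ and $w$, $+1$ on the other edges leaving $S$, and zero elsewhere. In particular, it is zero on every edge of $M$.

A perfect matching has an even number of edges leaving $S$, at most one of which meets $w$. So $\psi$ is nonnegative on perfect matchings. Every member of $Y_g$ is completed to a perfect matching by $M\setminus y$. Hence $\psi$ is nonnegative on $Y_g$.

Put $\omega(z)=0$ for $z\in B$, and $\omega(z)=\min_{y''\in Y_z}\psi(y'')$ for $z\notin B$. Since $\psi(y_z)=0$ for $z\in B$, the weight of each common base is the value of $\psi$ at a member of $Y_g$. Thus $B$ has minimum weight. By Lemma 2.1(2), $D(B)$ has no cycle of negative $\omega$-weight.

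Let $d_{S,w}(z,z')$ be the least weight of a walk from $z$ to $z'$, not counting its first vertex. Set it to zero if there is no walk. Let $\Phi$ consist of the functions
$$(S,w)\mapsto\bigl(d_{S,w}(u_0,u_1),\dots,d_{S,w}(u_0,u_K)\bigr),\qquad u_0,\dots,u_K\in Z_g.$$

Now let $B'$ and $(y'_z)_{z\in B'}$ witness that $M'$ splits, and let $C$ be a $2\ell$-cycle in $M\cup M'$. The set $X$ meets $C$, and neither matching has an edge leaving $X$. So $C$ lies in $X$, and each edge of $C\setminus M$ belongs to exactly one $y'_z$.

By Lemma 2.1(3), partition $B\cup B'$ into *blocks*: directed cycles of $D(B)$ covering $B\triangle B'$, and the singletons of $B\cap B'$. For a block $\Gamma$, put $y'(\Gamma)=\sum_{z\in\Gamma\cap B'}y'_z$. For every test we have $\psi(y'(\Gamma))\ge0$. For a cycle, this follows from $\psi(y'(\Gamma))\ge\omega(\Gamma)\ge0$. For a singleton $\{z\}$, it follows from $y-y_z+y'_z\in Y_g$.

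Take a test for a pair $(f,f')$ of edges of $C\setminus M$. These are the only edges of $M'$ leaving $S$, so
$$\psi(A)=\mathbf 1[f'\in A]-\mathbf 1[f\in A]\qquad\text{for all }A\subseteq M'. \tag{7}$$
The nonnegative numbers $\psi(y'(\Gamma))$ therefore sum to zero, and each is zero. By (7), the edges $f$ and $f'$ come from the same block. Thus one block $\Gamma$ supplies all $\ell$ edges of $C\setminus M$. It is not a singleton, so it is a directed cycle $z_0,z_1,\dots,z_p=z_0$.

Let $A_j$ be the union of the $y'_{z_i}$ with $1\le i\le j$ and $z_i\notin B$. For any test as in (7), we have $0=\psi(y'(\Gamma))\ge\omega(\Gamma)\ge0$. Hence $\psi(y'_z)=\omega(z)$ on $\Gamma\setminus B$, and $\Gamma$ has weight zero. Every initial segment of $\Gamma$ is then a shortest walk, since a shorter one would produce a negative closed walk. It follows that
$$\psi(A_j)=d_{S,w}(z_0,z_j). \tag{8}$$

For $1\le i\le K$, let $j_i$ be the first index with $|A_{j_i}\cap C|\ge i\ell/K$. Color $f$ by
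$$\alpha(f)=\bigl(\mathbf 1[f\in A_{j_1}],\dots,\mathbf 1[f\in A_{j_K}]\bigr).$$
The sets $A_j$ increase by at most $\ell/K$ edges at a time, so each color occurs at most $2\ell/K$ times. By (7) and (8), $C$ obeys the member of $\Phi$ given by $z_0,z_{j_1},\dots,z_{j_K}$. □

The remaining argument uses two standard devices: passing to a spread subfamily, as in [1], and excluding gates of intermediate support, as in [9, 12].

*Proof of Theorem 4.1.* We may assume $\varepsilon\le1/2$. Put $\theta=(1+\varepsilon)/2$. Suppose that a program of size $s$ generates only matchings, and that its family $\mathcal F$ of perfect matchings has at least $(1/2+\varepsilon)^rN_r$ members. We show that $s\ge2^{\Omega(r)}$, with constants depending only on $\varepsilon$.

*Step 1: a spread family.* For a matching $A$, put $\mathcal F_A=\{M\setminus A\mid A\subseteq M\in\mathcal F\}$ and $r_A=r-|A|$. Choose $A$ maximizing $|\mathcal F_A|/(\theta^{r_A}N_{r_A})$. Comparison with the empty matching gives
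$$2^{r_A}\ge\theta^{-r_A}\ge\bigl((1/2+\varepsilon)/\theta\bigr)^r,$$
so $r_A=\Omega(r)$. By Lemma 4.2(1) and (2), a program of size $s$ generates exactly $\mathcal F_A$. Replace $\mathcal F$ and $r$ by $\mathcal F_A$ and $r_A$, and define $\ell$ for the new $r$. Maximality gives, for a uniform $M\in\mathcal F$ and every matching $A'$ with $j$ edges,
$$\Pr[A'\subseteq M]\le\theta^{-j}N_{r-j}/N_r. \tag{9}$$
In particular, $|\mathcal F|\ge\theta^rN_r$.

Choose an integer $K\ge2$ with $2\theta\cdot2^{-2/K}>1$. We may assume
$$s\le\min\left\{\tfrac12(2\theta)^{\ell/K},\ \tfrac14\theta^r\,\mathrm{Cat}_\ell\right\}, \tag{10}$$
since both terms are exponential in $r$.

*Step 2: a gate at which many matchings split.* For each $M\in\mathcal F$, fix a derivation, that is, a tree of choices of bases and vectors producing $M$. Suppose that a gate $g$ occurs in a derivation. Its vector at that occurrence can be replaced by any member of $Y_g$, and the result is again a perfect matching. So all members of $Y_g$ are perfect matchings of one set $X_g$.

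Call such a gate *light* if $|X_g|\le2\ell/K$, *heavy* if $|X_g|>2(r-\ell)$, and *intermediate* otherwise. For an intermediate gate, the smaller of $X_g$ and its complement has $2j$ vertices, where $\ell/K\le j\le r/2$. A matching whose derivation uses $g$ contains a perfect matching of this set. By (9), this has probability at most
$$\theta^{-j}\frac{N_jN_{r-j}}{N_r}=\theta^{-j}\frac{\binom rj}{\binom{2r}{2j}}\le\frac{\theta^{-j}}{\binom rj}\le(2\theta)^{-j}\le(2\theta)^{-\ell/K}.$$

By (10), at least half of the derivations use no intermediate gate. The output is heavy and the inputs are light. So each of these derivations contains a heavy gate whose chosen wires all lead to light gates. Consequently, there is a heavy gate $g$ at which a family $\mathcal A\subseteq\mathcal F$ of at least $|\mathcal F|/(2s)$ matchings split.

*Step 3: counting cycles.* By (10), Lemma 4.3 applies to $\mathcal A$. Thus some $M\in\mathcal A$ forms a $2\ell$-cycle with at least $2^{-o(r)}|\mathcal F|/(2s)$ members of $\mathcal A$.

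The total number of $M$-alternating cycles of length $2\ell$ is
$$H=\frac1{2\ell}\prod_{i=r-\ell+1}^r2i,$$
and
$$H\,\frac{N_{r-\ell}}{N_r}=\frac1{2\ell}\prod_{i=r-\ell+1}^r\frac{2i}{2i-1}\le\frac1{2\ell}\cdot\frac r{r-\ell}\le\frac1\ell.$$
By Lemmas 4.4 and 4.5, at most $16\ell\,s^{K+1}2^{-(1-2/K)\ell}H$ of these cycles occur with a member of $\mathcal A$. By (9), each occurs with at most $\theta^{-\ell}(N_{r-\ell}/N_r)|\mathcal F|$ members. Therefore
$$\frac{2^{-o(r)}}{2s}\le16\,s^{K+1}\bigl(2\theta\cdot2^{-2/K}\bigr)^{-\ell}.$$
The choice of $K$ gives $s\ge2^{\Omega(r)}$. □

## 5 Approximation by matroid programs

Theorem 4.1 determines the best ratio of a small program.

**Theorem 5.1.** *There is a matroid program of size $O(n^3)$ and ratio $2$. For every fixed $0<\varepsilon\le1$, a matroid program of ratio $2-\varepsilon$ has size $2^{\Omega(n)}$.*

*Proof.* Embed $V$ in $\mathbb F_2^d$, where $d=\lceil\log_2n\rceil$. Each of the $O(n)$ linear functionals defines a bipartite subgraph, and every edge lies in exactly half of these subgraphs. Compute a heaviest matching in each with one gate, and take the maximum. This gives ratio $2$.

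Conversely, suppose that a program of size $s$ has ratio $2-\varepsilon$. Its value on every star is at most one, so it generates only matchings. By Lemma 4.2(3), we may assume that its family is closed under taking subsets, at the cost of size $5s$.

Write $1/(2-\varepsilon)=1/2+2\gamma$, and put $q=\lfloor\gamma r\rfloor$. Every perfect matching contains a generated matching with at least $(1/2+2\gamma)r$ edges. A uniform $q$-subset of the perfect matching is therefore generated with probability at least $(1/2+\gamma)^q$.

By averaging, there is a set $U$ of $2q$ vertices on which at least $(1/2+\gamma)^qN_q$ perfect matchings are generated. Restrict the program to the edges within $U$ by Lemma 4.2(2). Theorem 4.1 gives $5s\ge2^{\Omega(q)}=2^{\Omega(n)}$. □

The exponent has the right order, since dynamic programming over vertex subsets gives an exact program of size $2^{O(n)}$.

With three matroids per gate, the situation changes completely: one gate of polynomial size generates any clique complex. Let the graph have vertex set $\mathbb Z_p$, where $p\ge2$, and take elements $x_{vu},\bar x_{vu}$ for $u,v\in\mathbb Z_p$. The first two matroids are the partition matroids with classes $\{x_{vu},\bar x_{vu}\}$ and $\{\bar x_{vu},x_{v,u+1}\}$, respectively. For each $v$, a common base contains either all the $x_{vu}$ or all the $\bar x_{vu}$. The third matroid forbids $\{x_{uv},x_{vu}\}$ for distinct nonadjacent $u,v$, and is truncated to rank $p^2$. As $B$ ranges over the common bases of all three, the sets $\{v\mid x_{vv}\in B\}$ are exactly the cliques. The matching complex is a clique complex, so this applies to it.

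## 6 Concluding remarks

We have found the threshold ratio for matching in two models of matroid intersection. It is $3/2$ for one common independent set computation with nonnegative real coefficients (Theorem 3.1). It is $2$ for nested common base computations without fractional or negative coefficients (Theorem 5.1). In both models, partition matroids attain the threshold in polynomial size, and arbitrary matroids need at least exponential size to improve it by a constant.

Two questions remain open. First, our theorems do not cover real coefficients combined with common bases or with nested calls. We do not know whether $3/2$ is the threshold in that larger model. Second, for a small fixed $\varepsilon>0$, the number of matroid polytopes needed for ratio $3/2-\varepsilon$ in polynomial size lies between $\Omega(\sqrt n)$ and $n+2$. We do not know its order of growth.
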